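\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Generalization Bound\\ for Time Series Similarity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate time series can be classified with a bilinear similarity learned on top of their alignments.
Nicolae, Gaussier, Habrard and Sebban gave a generalization bound for this method.
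The usual proofs of such a bound estimate an expectation and then call on a concentration inequality.
In this paper, we show that the second stage can be dropped.
Exchanging one training example with a test example, which is the classical way of bounding the mean of the generalization gap, also bounds its moment generating function.
The resulting proof consists of one deterministic lemma and a four-line computation, and uses no tail inequality other than Markov's.
It gives the original theorem with smaller constants and no dependence on the number of features.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Classifying multivariate time series requires a way of comparing sequences whose lengths differ and whose features are not equally relevant.
Dynamic time warping handles the first difficulty by aligning the sequences, and metric learning handles the second by weighting the features.
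The method SLTS of Nicolae et al.~\cite{slts} combines the two, by learning a matrix $\bM$ that scores aligned time moments.

Their main result~\cite[Theorem~9]{slts} compares the true risk $\cE_{\cP}$ of the learned matrix with its empirical risk $\hat{\cE}_{\cS}$.
For $m$ examples with $d$ features, margin $\gamma$ and regularization parameter $\lambda$, it states that with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
\cE_{\cP}(\bM)\le \hat{\cE}_{\cS}(\bM)+\frac{4d}{\gamma^2\lambda m}
+\left(\frac{4d}{\gamma^2\lambda}+\frac1\gamma\sqrt{\frac{2d}{\lambda}}\right)\sqrt{\frac{2\log(2/\delta)}{m}}.
\end{equation}
It is derived there from eight lemmas and McDiarmid's inequality.

In this paper, we give a self-contained proof of a stronger bound.
To control the mean of the gap $\cR=\cE_{\cP}(\bM)-\hat{\cE}_{\cS}(\bM)$, one classically exchanges a training example with a fresh one.
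We perform this exchange in $\E[\cR e^{\theta\cR}]$ rather than in $\E[\cR]$.
Only one additional term appears.
Since $\E[\cR e^{\theta\cR}]$ is the derivative of $\E[e^{\theta\cR}]$, an integration then gives the tail bound.

Section~\ref{sec:related} reviews the known arguments and the origin of the ideas we use.
The learning problem is recalled in Section~\ref{sec:main}, and the bound is proved in Section~\ref{sec:generalize}.
Section~\ref{sec:compare} compares the proof with the existing ones.

\section{Related Work}
\label{sec:related}

We go through the techniques that lead to bounds such as~\eqref{eq:original}, ending with the two closest to ours.
Throughout, vectors and matrices are set in bold, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

\textbf{Uniform stability}~\cite{be} limits how much the loss can move when one training example is replaced.
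Bousquet and Elisseeff showed that regularized convex problems have this property.
They deduced a bound on the mean of the gap, and obtained its tail from McDiarmid's inequality~\cite{mcd}.
This plan is followed in~\cite{bhs} for similarities between feature vectors, and in~\cite{slts} for time series.
Our Lemma~\ref{lem:det} is the deterministic part of this classical argument (see also~\cite[Chapter~13]{ssbd}).
Sharper bounds for general stable algorithms are now known~\cite{bkz,nn}, by longer proofs that also rely on McDiarmid's inequality.

\textbf{Rademacher complexity}~\cite{bm} controls the gap uniformly over a ball of matrices.
Guo and Ying~\cite{gy} used it for bilinear similarities, and their bound for the Frobenius norm is already free of the dimension.

\textbf{Comparison with the population minimizer}~\cite[Chapters~5 and~6]{sc} bounds the distance between the empirical and population solutions by the deviation of an average of independent random vectors.

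\textbf{Differential privacy} yields tail bounds through an exchange of examples~\cite{bnsssu,su}.
Feldman and Vondr\'ak~\cite{fv} brought this technique to stable algorithms.
They draw about $1/\delta$ independent training sets, select one with probability exponential in its gap, exchange an example in the selected set, and convert the resulting estimate of the largest gap into a tail bound.
The idea of exchanging an example under exponential weights is therefore present in these works.

\textbf{Exchangeable pairs} were used by Chatterjee~\cite{chatterjee} to prove concentration through a differential inequality for the moment generating function.
We borrow this device, including the use of Inequality~\eqref{eq:trap} below, from the proof of his Theorem~1.5.
Our contribution is to apply it directly to the uncentered gap, on a single training set.
We have not found this short argument in the literature, but we claim no novelty for its separate ingredients.
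None of the results cited in this section is assumed in the proof.

\section{Similarity Learning for Time Series}
\label{sec:main}

This section recalls the setting of~\cite{slts} and encodes each example as a single matrix.

\subsection{The Bilinear Similarity}

A time series is a matrix $\bA\in\mathbb{R}^{t_{\bA}\times d}$ whose rows $\mathbf{a}_p$ have Euclidean norm $1$.
Two series $\bA$ and $\bB$ come with an alignment $\bY_{\bA\bB}\in\{0,1\}^{t_{\bA}\times t_{\bB}}$, which has $t_{\bA\bB}\ge1$ nonzero entries.
For $\bM\in\mathbb{R}^{d\times d}$, their similarity is
\[
K_{\bM}(\bA,\bB)=\frac1{t_{\bA\bB}}\sum_{p,q}\bY_{\bA\bB}^{pq}\,\mathbf{a}_p^T\bM\mathbf{b}_q
=\frac{\langle\bM,\bA^T\bY_{\bA\bB}\bB\rangle}{t_{\bA\bB}}.
\]
As in~\cite{slts}, where $K_{\bM}$ is linear in $\bM$, the alignments do not vary with $\bM$.

\subsection{The Learning Problem}

The parameters $\gamma,\lambda>0$ and the labeled landmarks $(\bB_j,l'_j)_{j=1}^n$ are fixed, again as in the analysis of~\cite{slts}.
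Landmarks drawn independently of the training set are covered by conditioning on them.
All labels lie in $\{-1,+1\}$.
The loss of $\bM$ on an example $(\bA,l)$ is
\[
\Big[1-\frac1{n\gamma}\sum_{j=1}^n l\,l'_jK_{\bM}(\bA,\bB_j)\Big]_+=[1-\langle\bM,\bX\rangle]_+,
\qquad
\bX=\frac1{n\gamma}\sum_{j=1}^n l\,l'_j\frac{\bA^T\bY_{\bA\bB_j}\bB_j}{t_{\bA\bB_j}}.
\]
The matrix $\gamma\bX$ is a convex combination of matrices $\pm\mathbf{a}\mathbf{b}^T$ of norm $1$, so $\|\bX\|\le1/\gamma$.
From now on, an \emph{example} is any matrix $\bX$ with $\|\bX\|\le1/\gamma$, and $\cP$ is any distribution of examples.
The loss $\ell(\bM,\bX)=[1-\langle\bM,\bX\rangle]_+$ is convex and $\|\bX\|$-Lipschitz in $\bM$.

For a sample $\cS=(\bX_1,\dots,\bX_m)$, the empirical and true risks are
\[
\hat{\cE}_{\cS}(\bM)=\frac1m\sum_{i=1}^m\ell(\bM,\bX_i),
\qquad
\cE_{\cP}(\bM)=\E_{\bX\sim\cP}[\ell(\bM,\bX)].
\]
SLTS returns the minimizer $\bM_{\cS}$ of $F_{\cS}(\bM)=\hat{\cE}_{\cS}(\bM)+\lambda\|\bM\|^2$.
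By strong convexity this minimizer exists and is unique.
In particular, it does not depend on the order of the examples.

\section{Theoretical Guarantees}
\label{sec:generalize}

We measure the loss from its value $1$ at $\bM=\mathbf{0}$, and write
\[
\rho=\frac1{\gamma^2\lambda},
\qquad
h_{\cS}(\bX)=\ell(\bM_{\cS},\bX)-1,
\qquad
\cR_{\cS}=\cE_{\cP}(\bM_{\cS})-\hat{\cE}_{\cS}(\bM_{\cS}).
\]
The estimates we need on the algorithm are collected in one lemma, proved in Appendix~\ref{app:proof}.

\begin{lemma}[Effect of one replacement]\label{lem:det}
If the samples $\cS$ and $\cS'$ differ in at most one position, then for every example $\bX$,
\[
\text{\rm(a)}\ \ |h_{\cS}(\bX)-h_{\cS'}(\bX)|\le\frac\rho m,
\qquad
\text{\rm(b)}\ \ |h_{\cS}(\bX)|\le\frac\rho2,
\qquad
\text{\rm(c)}\ \ |\cR_{\cS}-\cR_{\cS'}|\le\frac{3\rho}m.
\]
\end{lemma}

A single exchange of examples turns this lemma into the bound.

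\begin{theorem}[Generalization bound]\label{th:main}
Let $\cS$ consist of $m\ge1$ independent draws from $\cP$, and let $0<\delta<1$.
With probability at least $1-\delta$,
\begin{equation}\label{eq:new}
\cE_{\cP}(\bM_{\cS})\le\hat{\cE}_{\cS}(\bM_{\cS})+\frac1{\gamma^2\lambda m}
+\frac1{\gamma^2\lambda}\sqrt{\frac{3\log(1/\delta)}m}.
\end{equation}
In particular, Inequality~\eqref{eq:original} holds for $\bM=\bM_{\cS}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Draw $\bX_0,\bX_1,\dots,\bX_m$ independently from $\cP$, and let
\[
\cS=(\bX_1,\bX_2,\dots,\bX_m),
\qquad
\cS'=(\bX_0,\bX_2,\dots,\bX_m).
\]
Write $\cR=\cR_{\cS}$, $\cR'=\cR_{\cS'}$ and $\varphi(\theta)=\E[e^{\theta\cR}]=\E[e^{\theta\cR'}]$.
The gap
\[
\cR=\E[h_{\cS}(\bX_0)\mid\cS]-\frac1m\sum_{i=1}^m h_{\cS}(\bX_i)
\]
is bounded by~(b), so $\varphi'(\theta)=\E[\cR e^{\theta\cR}]$.
For $\theta\ge0$, we get
\begin{align}
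\varphi'(\theta)
&=\E\big[h_{\cS}(\bX_0)\,e^{\theta\cR}\big]-\E\big[h_{\cS}(\bX_1)\,e^{\theta\cR}\big]\label{eq:sym}\\
&=\E\big[h_{\cS'}(\bX_1)\,e^{\theta\cR'}\big]-\E\big[h_{\cS}(\bX_1)\,e^{\theta\cR}\big]\label{eq:swap}\\
&=\E\big[(h_{\cS'}(\bX_1)-h_{\cS}(\bX_1))\,e^{\theta\cR'}\big]
 +\E\big[h_{\cS}(\bX_1)\,(e^{\theta\cR'}-e^{\theta\cR})\big]\label{eq:split}\\
&\le\frac\rho m\,\varphi(\theta)+\frac\rho2\cdot\frac{3\rho\theta}m\,\varphi(\theta).\label{eq:ode}
\end{align}
Line~\eqref{eq:sym} holds because the $m$ training examples play symmetric roles.
In line~\eqref{eq:swap}, we exchange $\bX_0$ and $\bX_1$ in the first expectation, which preserves the joint law.
Line~\eqref{eq:ode} uses~(a) for the first term.
For the second, it uses~(b), (c) and the following consequence of the convexity of the exponential:
\begin{equation}\label{eq:trap}
|e^x-e^y|=\Big|\int_y^x e^u\,du\Big|\le|x-y|\,\frac{e^x+e^y}2.
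\end{equation}

Dividing~\eqref{eq:ode} by $\varphi$ and integrating from $\varphi(0)=1$ gives $\log\varphi(\theta)\le\rho\theta/m+3\rho^2\theta^2/(4m)$.
For $\epsilon>0$, Markov's inequality with $\theta=2m\epsilon/(3\rho^2)$ then yields
\[
\Pr\Big[\cR\ge\frac\rho m+\epsilon\Big]
\le\exp\Big(-\theta\epsilon+\frac{3\rho^2\theta^2}{4m}\Big)
=\exp\Big(-\frac{m\epsilon^2}{3\rho^2}\Big).
\]
Taking $\epsilon=\rho\sqrt{3\log(1/\delta)/m}$ proves~\eqref{eq:new}.
This implies~\eqref{eq:original}, since $1\le4d$ and $\sqrt{3\log(1/\delta)}\le4d\sqrt{2\log(2/\delta)}$.
\end{proof}

Theorem~\ref{th:main} is stronger than~\eqref{eq:original} for all values of the parameters, and shows that the factors of $d$ are not needed.

Working with $\ell-1$ also avoids a faulty step of the original argument.
Lemma~4 of~\cite{slts} asserts that $\ell(\bM_{\cS},\bX)\le\sqrt{2d\rho}$, whereas~(b) gives $\ell(\bM_{\cS},\bX)\ge1-\rho/2$.
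For $d=\gamma=1$ and $\lambda=10$, the loss is thus at least $0.95$, while the asserted upper bound is below $0.45$.
Our proof shows that~\eqref{eq:original} is nevertheless true as stated.

\section{Comparison with Existing Proofs}
\label{sec:compare}

Table~\ref{tab:compare} lists the main steps of each approach, once the problem is in the form of Section~\ref{sec:main} and the minimizer is known to be bounded.

\begin{table}[ht]
\centering
\small
\caption{Steps used by each approach.}
\label{tab:compare}
\medskip
\begin{tabular}{lp{9cm}}
\toprule
Approach & Steps \\
\midrule
Classical stability~\cite{be,slts} & Stability; one exchange; McDiarmid's inequality \\
Rademacher~\cite{bm,gy} & Symmetrization; contraction lemma; estimate of a Rademacher sum; McDiarmid's inequality \\
Population minimizer~\cite{sc} & Choice of subgradients at the population solution; perturbation bound; Hoeffding's inequality in Hilbert space \\
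Privacy~\cite{fv} & Stability; many training sets; privacy and accuracy of the exponential mechanism; one exchange; passage from maxima to tails \\
This paper & Stability; one exchange; Markov's inequality \\
\bottomrule
\end{tabular}
\end{table}

The most direct competitor is the classical stability proof, reduced to its essentials.
It needs all three parts of Lemma~\ref{lem:det}.
It also needs lines~\eqref{eq:sym}--\eqref{eq:ode} at $\theta=0$, where they read $\E[\cR]\le\rho/m$.
It then invokes McDiarmid's inequality, whose standard proof builds a martingale, bounds its conditional increments, applies Hoeffding's lemma to each of them, and ends with the same use of Markov's inequality as above.
In our proof, the martingale and Hoeffding's lemma are both replaced by the second term of~\eqref{eq:split}.
Nothing is lost in the constants: with~(c), McDiarmid's inequality gives~\eqref{eq:new} with $9/2$ in place of $3$.

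\section{Conclusion and Perspectives}

We have derived the generalization bound of SLTS, in a dimension-free form, from strong convexity and one exchange of examples.
The computation is not specific to SLTS.
Consider any algorithm that ignores the order of the examples, has losses in $[0,1]$, and whose loss moves by at most $\beta$ under one replacement.
With $h=\ell-1/2$, the three bounds of Lemma~\ref{lem:det} become $\beta$, $1/2$ and $2\beta+1/m$.
The same lines give $\cR\le\beta+\sqrt{(2\beta+1/m)\log(1/\delta)}$ with probability at least $1-\delta$, which recovers the tail bound of~\cite{fv} for such algorithms.

We do not claim that~\eqref{eq:new} is optimal: for large $\rho$, Rademacher complexity gives a factor $\sqrt\rho$ instead of $\rho$.
It would be interesting to reach that dependence by an equally short argument.

\appendix
\section{Proof of the Lemma}
\label{app:proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
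First let $\cS=(\bX_i)$ and $\cS'=(\bX'_i)$ be any two samples of size $m$.
Denote their minimizers by $\bM$ and $\bM'$, and let $D=\|\bM-\bM'\|$.
For $0<s<1$, the optimality of $\bM$, the convexity of the loss and the expansion of the squared norm give
\[
F_{\cS}(\bM)\le F_{\cS}\big((1-s)\bM+s\bM'\big)\le(1-s)F_{\cS}(\bM)+sF_{\cS}(\bM')-\lambda s(1-s)D^2.
\]
Rearranging, dividing by $s$ and letting $s\to0$, we get $\lambda D^2\le F_{\cS}(\bM')-F_{\cS}(\bM)$.
Add the same inequality with the two samples interchanged.
The regularizers cancel, leaving
\[
2\lambda D^2\le\frac1m\sum_{i=1}^m\big(\ell(\bM',\bX_i)-\ell(\bM,\bX_i)+\ell(\bM,\bX'_i)-\ell(\bM',\bX'_i)\big).
\]
The $i$th term vanishes if $\bX_i=\bX'_i$, and is always at most $(\|\bX_i\|+\|\bX'_i\|)D$.
Hence, for every example $\bX$,
\begin{equation}\label{eq:pert}
|h_{\cS}(\bX)-h_{\cS'}(\bX)|\le\frac D\gamma
\le\frac1{2\gamma\lambda m}\sum_{i:\,\bX_i\ne\bX'_i}\big(\|\bX_i\|+\|\bX'_i\|\big).
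\end{equation}

If the samples differ in at most one position, the sum in~\eqref{eq:pert} is at most $2/\gamma$, which proves~(a).
If instead $\cS'=(\mathbf{0},\dots,\mathbf{0})$, then $\bM'=\mathbf{0}$, $h_{\cS'}=0$ and the sum is at most $m/\gamma$, which proves~(b) for every sample.
Finally, for samples differing in at most one position,
\[
|\cR_{\cS}-\cR_{\cS'}|\le|\cE_{\cP}(\bM)-\cE_{\cP}(\bM')|
+|\hat{\cE}_{\cS}(\bM)-\hat{\cE}_{\cS}(\bM')|
+|\hat{\cE}_{\cS}(\bM')-\hat{\cE}_{\cS'}(\bM')|.
\]
Each term is at most $\rho/m$, the first two by~(a) and the last by~(b).
This proves~(c).
\end{proof}

\end{document}
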